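\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{The Worst-Case Oscillation of $\alpha$-Fair Packing Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parameter $\alpha$ of $\alpha$-fair resource allocation is usually treated as a dial that gradually exchanges throughput for fairness. We determine how irregular its effect can be, already in networks with $n$ flows, unit capacities and unit weights. Fix $0<a<b$ and let $\rho=\max\{b,1/a\}$. As $\alpha$ crosses $[a,b]$, \emph{the worst-case number of times that the rate of one flow alternately doubles and halves is $\Theta(n^{\rho/2}/\ln n)$}, with constants depending on $a$ and $b$. If changes of every size are counted, \emph{the throughput and the minimum rate can reverse direction $2^{\Omega(n)}$ times}, and deciding whether either is monotone on $[a,b]$ is coNP-hard. These results limit the structural theory of Mara\v{s}evi\'c, Stein and Zussman. They showed that a proportionally fair solution is nearly optimal in objective value on an inverse poly-logarithmic window around $\alpha=1$. We show that for individual rates the corresponding window has width $n^{-1/2}$, up to a logarithmic factor.
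\end{abstract}

\section{Introduction}

A standard way to share bandwidth among competing flows is to maximize an $\alpha$-fair utility \cite{KMT,MW}. Given a non-negative matrix $A$, positive capacities $B$ and positive weights $w$, the \emph{$\alpha$-fair packing} problem is
\begin{equation}\label{eq:P}
\max\Big\{\sum_j w_jf_\alpha(x_j):\ Ax\le B,\ x\ge0\Big\},\qquad
f_\alpha(x)=\begin{cases}x^{1-\alpha}/(1-\alpha),&\alpha\ne1,\\ \ln x,&\alpha=1.\end{cases}
\end{equation}
For $\alpha>0$ it has a unique solution $x(\alpha)$. An operator who chooses $\alpha$ expects a larger value to lower the throughput $E(\alpha)=\sum_jx_j(\alpha)$ and to raise the minimum rate $\mu(\alpha)=\min_jx_j(\alpha)$.

Along with their distributed algorithm for (\ref{eq:P}), Mara\v{s}evi\'c, Stein and Zussman \cite[Section 4.4]{MSZ} studied how the solution depends on $\alpha$. They bounded $\mu(\alpha)$ from below as a function of $\alpha$. They also showed that solutions computed for $\alpha=0$ and $\alpha=1$ remain nearly optimal, in objective value, on windows of inverse poly-logarithmic width. We ask how far such results can be strengthened. Do the rates themselves vary on a poly-logarithmic scale? Are $E$ and $\mu$ at least monotone on a few pieces? Can one check, for a given network, that the expected trade-off holds?

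\paragraph{Our Results.}
The first two answers are negative, and so is the third unless $\mathrm P=\mathrm{NP}$. This is already the case for \emph{unit networks}, in which $A$ is a 0-1 matrix and all weights and capacities equal $1$. We count \emph{swings}, that is, alternate rises and falls by a factor of at least $2$.

\begin{theorem}[Main Result]
Fix $0<a<b$ and let $\rho=\max\{b,1/a\}$. Over all unit networks with at most $n$ flows, the maximum number of swings of a rate $x_j(\alpha)$ on $[a,b]$ is $\Theta(n^{\rho/2}/\ln n)$. Moreover, there are unit networks with at most $n$ flows and $O(n)$ links in which both $E$ and $\mu$ reverse direction $2^{\Omega(n)}$ times on $[a,b]$. The constants depend only on $a$ and $b$.
\end{theorem}

For example, between $\alpha=1$ and $\alpha=2$ a rate can swing $\Theta(n/\ln n)$ times and no more. The exponentially many reversals are very small, and our upper bound shows that most of them have to be. We also prove the following.
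\begin{itemize}
\item For $b\ge1$, the throughput itself can make $\Omega(n^{b/2}/\ln^{3/2}n)$ swings (Theorem \ref{thm:swings}).
\item The throughput and the minimum rate can trace the truth table of any Boolean circuit, in a bounded-degree unit network of size linear in that of the circuit (Theorem \ref{thm:circuit}). Hence it is NP-hard to tell a network in which both are constant on $[a,b]$ from one in which neither is monotone (Corollary \ref{cor:hard}).
\item In a unit network all rates are within a factor $e^{\varepsilon}$ of the proportionally fair rates when $|\alpha-1|\le c\varepsilon/(\sqrt n\ln n)$, for $\varepsilon\le1$ and a constant $c>0$. A rate can be off by a factor $\sqrt3$ when $|\alpha-1|=O(1/\sqrt n)$ (Theorem \ref{thm:window}). So the window around $\alpha=1$ in \cite{MSZ} has no coordinatewise counterpart.
\item If $b\ge1$ and the weights may have $O(n)$ bits, then a rate can make $2^{\Omega(n)}$ swings in a packing problem with bounded integer constraints (Corollary \ref{cor:weights}).
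\end{itemize}

\paragraph{Computing with Bottlenecks.}
In our networks $\alpha$ acts directly on only one number, the split of a single resource between two groups of flows. Every other group takes whatever capacity the earlier groups leave on its tightest link. This evaluates a minimum of decreasing affine functions, which is enough both to iterate the tent map and to simulate NOR gates.

\paragraph{The Cost of a Fold.}
Such greedy behavior is exactly optimal if the marginal utility of each group pays for the groups that depend on it. Each iteration of the tent map doubles the number of swings and multiplies the required spending, marginal utility times rate, by four. In a unit network, total spending exceeds that of one flow by a factor of at most $n^{\max\{\alpha,1/\alpha\}}$. This explains the exponent $\rho/2$. A sensitivity estimate shows that no other mechanism does better.

\paragraph{Relationship to Previous Work.}
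The closest work is that of Tang, Wang and Low \cite{TWL}, who analyzed the derivative of $E$ and found networks in which throughput increases with $\alpha$. Non-monotonicity is thus their discovery. We know of no earlier bounds on the number of reversals or swings, and of no hardness result for testing monotonicity. Worst-case bounds on the efficiency--fairness trade-off appear in \cite{BFT}. The minimum-rate bound of \cite{MSZ} was improved in \cite{AALM}, and faster algorithms for a given $\alpha$ appear in \cite{DFO,CMP}. Kim et al.\ \cite{Kim} show that, when utilities lie within a ratio $\kappa$, a set of $O(\varepsilon^{-1}\ln\kappa)$ solutions approximates all the associated power means in value. Our results concern the exact rates.

Several ingredients are borrowed. Exponentially long solution paths go back to Klee and Minty \cite{KM} and Murty \cite{Murty}, and are known for regularization paths \cite{GJM,MY}. Disser and Skutella \cite{DS} used such paths to obtain NP-hardness. Trevisan and Xhafa \cite{TX} simulated circuits by positive linear programs. Iterating the tent map is a familiar source of oscillation in small piecewise linear circuits \cite{Tel}. What we add is an implementation driven by the exponent $\alpha$ in instances that contain no numerical data, together with matching upper and lower bounds on large oscillations.

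\paragraph{Organization of the Paper.}
Section \ref{sec:prelim} fixes notation, and Section \ref{sec:constr} introduces the building blocks. Section \ref{sec:analysis} states and proves the theorems. Section \ref{sec:concl} lists the remaining gaps.

\section{Preliminaries}\label{sec:prelim}

Throughout, $0<a<b$ are fixed, and implicit constants may depend on them. We write $\rho(\alpha)=\max\{\alpha,1/\alpha\}$, so that $\rho=\max_{\alpha\in[a,b]}\rho(\alpha)>1$.

\paragraph{Optimality Conditions.}
We assume that $A$ has no zero column. The solution $x=x(\alpha)$ is positive. Among feasible points it is characterized by
\begin{equation}\label{eq:VI}
\sum_jw_jx_j^{-\alpha}(z_j-x_j)\le0\quad\text{for all feasible }z;
\end{equation}
see \cite{MW}. Equivalently, there are KKT multipliers $y\ge0$, supported on tight constraints, with $w_jx_j^{-\alpha}=\sum_iA_{ij}y_i$ for all $j$.

In a unit network we call the columns \emph{flows} and the rows \emph{links}. A route may be any set of links. It can be made a path by adding private unit-capacity links, whose constraints are redundant. We need the following simple case of the minimum-rate bounds studied in \cite{MSZ,AALM}.

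\begin{lemma}\label{lem:range}
In a unit network with $n$ flows, $n^{-\max\{1,1/\alpha\}}\le x_j(\alpha)\le1$.
\end{lemma}
\begin{proof}
Feasibility gives the upper bound. The KKT conditions give $x_j^{-\alpha}\le\sum_iy_i=\sum_lx_l^{1-\alpha}$. For $\alpha\le1$ the last sum is at most $n$. For $\alpha>1$ the solution minimizes that sum, so comparison with $(1/n,\dots,1/n)$ bounds it by $n^\alpha$.
\end{proof}

The map $\alpha\mapsto x(\alpha)$ is continuous. Indeed, on a compact interval the rates are bounded away from zero, by Lemma \ref{lem:range} or, for general instances, by \cite[Section 4.4]{MSZ}. So every limit point of $x(\alpha')$ as $\alpha'\to\alpha$ satisfies (\ref{eq:VI}).

\begin{definition}
A positive function $F$ makes $N$ \emph{swings} on an interval if the interval contains points $\alpha_0<\dots<\alpha_N$ for which the ratios $F(\alpha_{i+1})/F(\alpha_i)$ are alternately at least $2$ and at most $1/2$, starting with either.
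\end{definition}

\paragraph{The Tent Map.}
Let $T(u)=1-2|u|$ for $u\in\mathbb R$, and let $T^k$ be its $k$-th iterate. Divide $[-1,1]$ into $2^k$ equal intervals, called \emph{$k$-cells} and numbered $0,\dots,2^k-1$ from the left.

\begin{fact}\label{fact:tent}
The map $T^k$ sends each $k$-cell affinely onto $[-1,1]$. If $u$ is interior to the $k$-cell $j$, then $T^i(u)\ne0$ for $0\le i<k$. Writing $\sigma_i=1$ if $T^i(u)>0$ and $\sigma_i=0$ otherwise, the binary digits of $j$ are $\sigma_0,\ \sigma_0\oplus\sigma_1,\ \dots,\ \sigma_0\oplus\dots\oplus\sigma_{k-1}$.
\end{fact}

This follows by induction. On the $i$-cell containing $u$, the map $T^i$ vanishes at the midpoint, and it is increasing exactly when $\sigma_0\oplus\dots\oplus\sigma_{i-1}=0$.

\section{Construction}\label{sec:constr}

We first build weighted packing problems, whose variables we denote by $X_v$. Lemma \ref{lem:unit} will convert them into unit networks.

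\paragraph{Gate Systems.}
A \emph{gate system} has two \emph{source} variables $p,q$, with weights $w_p=2w_q$ and the constraint $X_p+X_q\le2$. They are followed by an ordered list of variables called \emph{gates}. Each gate $v$ owns one or two constraints
\[
X_v+\sum_u\gamma_{iu}X_u\le B_i,\qquad\gamma_{iu}\ge0,
\]
where $u$ ranges over $p$ and the earlier gates. Let $\Gamma_{vu}$ be the largest coefficient of $u$ in a constraint owned by $v$. We say that $u$ \emph{feeds} $v$ if $\Gamma_{vu}>0$. The \emph{greedy point} $X(t)$ is defined by
\[
X_p(t)=t,\qquad X_q(t)=2-t,\qquad X_v(t)=\min_{i\text{ owned by }v}\Big(B_i-\sum_u\gamma_{iu}X_u(t)\Big).
\]
Write $\xi(v)=X_v(t)-1$. We specify a gate by giving $\xi(v)$ as a minimum of at most two affine functions that are non-increasing in $t$ and in earlier values $\xi(u)$. Each function determines one constraint. The \emph{mirror} of a gate $v$ is the gate $v'$ with $\xi(v')=-\xi(v)$.

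If there are no gates, the optimal value of $X_p$ is
\[
h(\alpha)=\frac{2}{1+2^{-1/\alpha}}\in(1,2),\qquad\text{and }h'(\alpha)<0.
\]

\paragraph{Ladders.}
Suppose that gates $z_0,e_0$ satisfy $\xi(z_0)=s_0u$ and $\xi(e_0)=-s_0$, where $s_0>0$ and $u$ is an affine function of $t$. A \emph{ladder} has stages $i=0,\dots,L-1$. Stage $i$ has a gain $\theta_i>0$ and is either \emph{folding} or \emph{copying}. It adds the mirrors $z_i',e_i'$ and the two gates
\[
\xi(e_{i+1})=-\theta_i\xi(e_i'),\qquad
\xi(z_{i+1})=\begin{cases}
\theta_i\min\{-2\xi(z_i)-\xi(e_i),\ -2\xi(z_i')-\xi(e_i)\}&\text{(folding)},\\
-\theta_i\xi(z_i')&\text{(copying)}.
\end{cases}
\]
Let $s_{i+1}=\theta_is_i$, and let $k_i$ be the number of folding stages before stage $i$. By induction,
\begin{equation}\label{eq:ladder}
\xi(e_i)=-s_i,\qquad\xi(z_i)=s_iT^{k_i}(u).
\end{equation}

\paragraph{Chains.}
A chain produces a precise constant from bounded coefficients. Let $C\ge2$ be an even integer, and let $\zeta\in[-1/2,1/2]$ be a multiple of $C^{-\ell}$. Put $\zeta_\ell=\zeta$. For $i=\ell,\dots,1$, let $d_i$ be an integer nearest to $C\zeta_i$ and put $\zeta_{i-1}=d_i-C\zeta_i$. Then $|\zeta_i|\le1/2$ and $|d_i|\le C/2$. Also $\zeta_0$ is an integer, so $\zeta_0=0$. The \emph{chain for $\zeta$} consists of the gates
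\[
\xi(c_1)=d_1/C,\qquad\xi(c_i)=(d_i-\xi(c_{i-1}))/C\quad(2\le i\le\ell).
\]
They satisfy $\xi(c_i)=\zeta_i$, so the last one has $\xi(c_\ell)=\zeta$.

\section{Oscillation Analysis}\label{sec:analysis}

We state three theorems, prove three lemmas that they share, and then prove the theorems in turn.

\paragraph{Main Results.}

\begin{theorem}[Circuits]\label{thm:circuit}
Fix $0<a<b$. From a Boolean circuit with $k$ inputs and size $S\ge k$, one can compute in polynomial time a unit network with $O(S)$ flows and links, in which each flow uses $O(1)$ links and each link carries $O(1)$ flows, such that
\[
E(\alpha)=E_0+\delta(\alpha),\qquad\mu(\alpha)=\mu_0(1+\delta(\alpha))\qquad(a\le\alpha\le b).
\]
Here $E_0,\mu_0>0$ do not depend on $\alpha$, and the function $\delta\ge0$ has two properties:
\begin{enumerate}
\item There are $a<\alpha_0<\dots<\alpha_{2^k-1}<b$ such that $\delta(\alpha_j)>0$ if and only if the circuit accepts the binary expansion of $j$.
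\item If the circuit accepts no input, then $\delta$ vanishes on $[a,b]$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Swings]\label{thm:swings}
Fix $0<a<b$. In a unit network with at most $n$ flows, each of the functions $x_j$, $E$ and $\mu$ makes $O(n^{\rho/2}/\ln n)$ swings on $[a,b]$. For all large $n$, some such network has a rate that makes $\Omega(n^{\rho/2}/\ln n)$ swings there. If $b\ge1$, some such network has a throughput that makes $\Omega(n^{b/2}/\ln^{3/2}n)$ swings there.
\end{theorem}

\begin{theorem}[The window around $\alpha=1$]\label{thm:window}
There are absolute constants $c,c'>0$ such that:
\begin{enumerate}
\item In every unit network with $n\ge2$ flows, if $0<\varepsilon\le1$ and $|\alpha-1|\le c\varepsilon/(\sqrt n\ln n)$, then $|\ln(x_j(\alpha)/x_j(1))|\le\varepsilon$ for all $j$.
\item For all large $n$, there are a unit network with at most $n$ flows and $n^{O(1)}$ links, a flow $j$, and an $\alpha$ with $|\alpha-1|\le c'/\sqrt n$, such that $x_j(\alpha)$ and $x_j(1)$ differ by a factor of at least $\sqrt3$. The sign of $\alpha-1$ can be prescribed.
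\end{enumerate}
\end{theorem}

\paragraph{Optimality of the Greedy Point.}
The \emph{price} of a gate $v$ is $\pi_v=w_vX_v(t)^{-\alpha}$. The \emph{load} on a variable $u$ is $\sum_v\Gamma_{vu}\pi_v$.

\begin{lemma}\label{lem:greedy}
Fix $\alpha\in[a,b]$ and $0<\eta<1$. Suppose that for every $t\in[h(\alpha)-\eta,h(\alpha)]$ the point $X(t)$ is positive and:
\begin{enumerate}
\item[(D1)] the load on each gate is at most its price;
\item[(D2)] the load on $p$ is at most $\eta a2^{-b}w_q$.
\end{enumerate}
Then the $\alpha$-fair solution of the gate system is $X(t)$ for some $t\in[h(\alpha)-\eta,h(\alpha)]$.
\end{lemma}

\begin{proof}
Fix $t$ in the interval and write $X=X(t)$. For each gate $v$, choose a constraint $i(v)$ that it owns and that is tight at $X$. Working from the last gate to the first, set
\[
y_u=\pi_u-\sum_{v\text{ after }u}\gamma_{i(v),u}\,y_v.
\]
By (D1) and induction, $0\le y_u\le\pi_u$. By (D2), the number $F=\sum_v\gamma_{i(v),p}\,y_v$ lies in $[0,\eta a2^{-b}w_q]$.

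Let $X^*$ be the optimum, and put $t^*=X_p^*$ and $D=X^*-X$. With all sums taken over gates,
\[
\sum_vw_v\big(f_\alpha(X_v^*)-f_\alpha(X_v)\big)\le\sum_v\pi_vD_v
=\sum_vy_v\Big(D_v+\sum_u\gamma_{i(v),u}D_u\Big)\le-F\,(t^*-t).
\]
The first step is concavity. The last holds because each constraint $i(v)$ is tight at $X$ and satisfied at $X^*$.

Let $\psi(t)=w_q(2f_\alpha(t)+f_\alpha(2-t))$. The source variables contribute at most $\psi(t^*)$ to the objective at $X^*$, and exactly $\psi(t)$ at $X$. Since $X^*$ is optimal and $\psi$ is strictly concave,
\begin{equation}\label{eq:source}
0\le\psi(t^*)-\psi(t)-F\,(t^*-t)<(\psi'(t)-F)(t^*-t)\qquad\text{if }t^*\ne t.
\end{equation}
At $t=h(\alpha)$ we have $\psi'(t)=0$, so (\ref{eq:source}) excludes $t^*>h(\alpha)$. On $(0,2)$ we have $\psi''(t)\le-2\alpha t^{-\alpha-1}w_q\le-a2^{-b}w_q$. Hence $\psi'(t)\ge F$ at $t=h(\alpha)-\eta$, and (\ref{eq:source}) excludes $t^*<h(\alpha)-\eta$.

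We may therefore take $t=t^*$. The bounds above then show that $X(t^*)$ is at least as good as $X^*$. By uniqueness the two coincide.
\end{proof}

\paragraph{Removing Weights and Capacities.}
We represent a variable by $r$ bundles, each consisting of $g$ flows with a common route. This simulates the weight $rg^\alpha$.

\begin{lemma}\label{lem:unit}
Consider constraints $\sum_vA_{iv}X_v\le B_i$ with integers $0\le A_{iv}\le Q$ and $1\le B_i\le Q$. Let $r_v\ge Q$ and $g_v\ge1$ be integers, and let $X^\alpha$ be the $\alpha$-fair solution for the weights $w_v=r_vg_v^\alpha$. Let $J\subseteq[a,b]$. Suppose that each constraint $i$ contains a designated variable $v(i)$ with $X^\alpha_{v(i)}\ge1/2$ for all $\alpha\in J$. Then there is one unit network whose flows, and their rates for every $\alpha\in J$, are:
\begin{itemize}
\item for each variable $v$, a group of $r_vg_v$ flows of rate $X_v^\alpha/(Qg_v)$;
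\item for each constraint $i$, a group of $2^{\lceil b\rceil}Qr_{v(i)}g_{v(i)}$ flows of rate $1/(Qg_{v(i)})$.
\end{itemize}
\end{lemma}

\begin{proof}
We first equalize the capacities. For each $i$, add a padding variable $O_i$ with $r=2^{\lceil b\rceil}Qr_{v(i)}$, $g=g_{v(i)}$ and weight $rg^\alpha$. Replace constraint $i$ by the pair
\[
\sum_vA_{iv}X_v+(Q-B_i)O_i\le Q,\qquad QO_i\le Q.
\]
The multiplier of constraint $i$ at $X^\alpha$ satisfies $y_i\le w_{v(i)}(X^\alpha_{v(i)})^{-\alpha}\le2^bw_{v(i)}$. So $(Q-B_i)y_i$ is at most the weight of $O_i$. Keep $y_i$ on the first constraint of the pair, and let a non-negative multiplier on the second make up the difference. The KKT conditions now hold at $X=X^\alpha$, $O_i=1$, so this point is the new optimum.

Next, replace each variable $v$, padding included, by $r_v$ bundles of $g_v$ flows, with the bundles indexed modulo $r_v$. For each constraint, let $R$ be the least common multiple of the numbers $r_v$ of its variables, and create links $1,\dots,R$. If $v$ has coefficient $d\le Q\le r_v$ in the constraint, then link $l$ carries the bundles $l+1,\dots,l+d$ of $v$.

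Given feasible rates, let $X_v/Q$ be the average total rate of a bundle of $v$. Averaging over the $R$ links of each constraint shows that $X$ is feasible. By concavity, the utility of the rates is at most $\sum_vr_vg_vf_\alpha(X_v/(Qg_v))$. Conversely, for every feasible $X$, the equal rates $X_v/(Qg_v)$ are feasible and attain this value. The value equals $Q^{\alpha-1}\sum_vr_vg_v^\alpha f_\alpha(X_v)$, up to an additive constant when $\alpha=1$. The lemma follows by uniqueness of the optimum.
\end{proof}

In each application, the coefficients and right-hand sides of the gate system lie in a finite set of rationals that depends only on $a$ and $b$. The right-hand sides are positive because the greedy point is. Clearing denominators thus gives $Q=O(1)$. Each constraint will contain at most three variables, and each variable will occur in $O(1)$ constraints. The network then has $O(\sum_vr_vg_v)$ flows and polynomially many links. If all $r_v$ and $g_v$ are $O(1)$, it also has bounded degrees and linearly many links.

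\paragraph{Speed of the Allocation.}

\begin{lemma}\label{lem:speed}
In a unit network with at most $n$ flows, for all $j$ and all $0<\alpha_1<\alpha_2$,
\[
\Big|\ln\frac{x_j(\alpha_2)}{x_j(\alpha_1)}\Big|\le\int_{\alpha_1}^{\alpha_2}V(\alpha)\,d\alpha,\qquad
V(\alpha)=\frac{n^{\rho(\alpha)/2}}{\alpha}\min\Big\{\rho(\alpha)\ln n,\ \frac1{|1-\alpha|}\Big\}.
\]
The same bound holds with $E$ or $\mu$ in place of $x_j$.
\end{lemma}

\begin{proof}
Since $V$ increases with $n$, assume that there are exactly $n$ flows. Let $x=x(\alpha)$, $\tilde x=x(\alpha+\tau)$ and $\Delta_l=\tilde x_l/x_l-1$. Write $\|z\|^2=\sum_lx_l^{1-\alpha}z_l^2$. For any $\lambda>0$, two applications of (\ref{eq:VI}) give
\[
\sum_lx_l^{-\alpha}(\tilde x_l-x_l)\le0\le\lambda^\tau\sum_l\tilde x_l^{-\alpha-\tau}(\tilde x_l-x_l).
\]
Subtracting $\sum_l\tilde x_l^{-\alpha}(\tilde x_l-x_l)$ from both ends,
\[
\sum_l(x_l^{-\alpha}-\tilde x_l^{-\alpha})(\tilde x_l-x_l)\le\sum_l\tilde x_l^{-\alpha}\big((\tilde x_l/\lambda)^{-\tau}-1\big)(\tilde x_l-x_l).
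\]
Let $\tau\to0$, so that $\Delta\to0$ by continuity. The left side is $(\alpha+o(1))\|\Delta\|^2$. By Cauchy--Schwarz, the right side is at most $|\tau|\,(\|\ln(x/\lambda)\|+o(1))\,\|\Delta\|$. Since $|\Delta_j|\le x_j^{(\alpha-1)/2}\|\Delta\|$,
\begin{equation}\label{eq:speed}
\limsup_{\tau\to0}\frac{|\ln(\tilde x_j/x_j)|}{|\tau|}\le\frac1\alpha\,x_j^{(\alpha-1)/2}\,\|\ln(x/\lambda)\|.
\end{equation}

Let $K$ be the minimum in the definition of $V$. For $0\le z\le\rho(\alpha)\ln n$ we have $z^2e^{-|1-\alpha|z}\le K^2$. We combine this with Lemma \ref{lem:range}.
\begin{itemize}
\item If $\alpha\ge1$, take $\lambda=1/n$ and $z=\ln(nx_l)$. Each term of $\|\ln(x/\lambda)\|^2$ is at most $n^{\alpha-1}K^2$, and $x_j^{(\alpha-1)/2}\le1$.
\item If $\alpha<1$, take $\lambda=1$ and $z=\ln(1/x_l)$. Each term is at most $K^2$, and $x_j^{(\alpha-1)/2}\le n^{(1-\alpha)/(2\alpha)}$.
\end{itemize}
In both cases the right side of (\ref{eq:speed}) is at most $V(\alpha)$. As $V$ is continuous, $\ln x_j$ is locally Lipschitz, and integration gives the claim. A multiplicative bound common to all coordinates passes to their sum and to their minimum.
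\end{proof}

\subsection{Proof of Theorem \ref{thm:circuit}}

We encode Boolean values by the signs of the numbers $\xi(v)$, with positive meaning true. Signs survive attenuation, so we can use small gains, and these make every load small.

\paragraph{The Gate System.}
Precede the circuit by the XOR gates that compute $j$ from $\sigma_0,\dots,\sigma_{k-1}$ in Fact \ref{fact:tent}. Rewrite the result with $O(S)$ NOR gates, so that all fan-ins and fan-outs, including the fan-outs of the inputs, are at most two.

Fix rationals $t_0$ and $\eta>0$ with $[t_0-\eta,t_0+2\eta]\subset(h(b),h(a))$. Then $\eta<1/3$. We consider $t\in[h(b)-\eta,h(a)]\subset[1/2,2)$ and put $u=(t_0-t)/\eta$. Choose positive integers $G,H,C$, in this order, with
\begin{equation}\label{eq:constants}
G^a\min\{3^{-b},\eta a2^{-b}\}\ge2^b+1,\qquad
\frac3{2H}<\frac{\min\{1/2,\,2-h(a)\}}{G},\qquad
\frac{6\cdot2^bH^b}{C}\le3^{-b}.
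\end{equation}
In particular $H>G$ and $C\ge6$. The \emph{main gates} are:
\begin{itemize}
\item the gates $\xi(z_0)=(t_0-t)/C$ and $\xi(e_0)=-\eta/C$, and the further gates $z_i,e_i$ of a ladder with $k-1$ folding stages of gain $1/C$;
\item for each NOR gate, a gate $v$ with $\xi(v)=\min_z(-\xi(z))/C$, where $z$ runs over its inputs and $z_i$ stands for the input $\sigma_i$;
\item a gate $d$ with $\xi(d)=\min\{-\xi(v_{\rm out}),0\}/C$, where $v_{\rm out}$ is the output NOR gate.
\end{itemize}
Each main gate gets exactly one mirror, counting the mirrors already in the ladder. We add a gate $p'$ with $X_{p'}=3-t$, which we regard as the mirror of $p$. Finally we add a gate $o$, with no mirror, given by
\[
\xi(o)=-\xi(d)/C=\max\{\xi(v_{\rm out}),0\}/C^2.
\]
Set $r_p=2Q$ and $r_v=Q$ for all other $v$. Set $g_v=G$ for $p$, $q$ and the main gates, $g_v=1$ for the mirrors, and $g_o=H$. The weights are $r_vg_v^\alpha$. We omit their common factor $Q$ when comparing prices and loads.

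\paragraph{Prices and Loads.}
By induction, every gate other than $p'$ has $|\xi|\le1/2$. Also $1\le X_{p'}\le5/2$. Thus $3^{-b}g_v^\alpha\le\pi_v\le2^bg_v^\alpha$ for every gate $v$ and every $\alpha\in[a,b]$.

Apart from its own mirror, a variable feeds at most three gates, each with coefficient at most $2/C$. By (\ref{eq:constants}), these contribute at most $3^{-b}$ to its load. This proves (D1) for the mirrors. The load on $p$ or on a main gate is at most $2^b+1$, so the choice of $G$ gives (D2), and (D1) for the main gates. The gate $o$ has no load.

By Lemma \ref{lem:greedy}, the optimum for each $\alpha\in[a,b]$ is $X(t)$ with $h(\alpha)-\eta\le t\le h(\alpha)$. Apply Lemma \ref{lem:unit}, designating $p$ for the source constraint, $d$ for the constraint of $o$, and the owner for every other constraint. The resulting network has the stated size and degrees.

\paragraph{Throughput and Minimum Rate.}
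Let $\delta(\alpha)=\xi(o)$. The flows of a variable $v$ contribute $r_vX_v/Q$ to $E$. A main gate and its mirror together contribute $2$. The variables $p,q,p'$ contribute $2t+(2-t)+(3-t)=5$. The padding flows have constant rates. Hence $E=E_0+\delta$. By the choice of $H$, the flows of $o$ are the slowest, so $\mu=(1+\delta)/(QH)$.

The number $u$ depends continuously on $\alpha$. At $\alpha=a$ we have $t>t_0+\eta$, so $u<-1$. At $\alpha=b$ we have $t<t_0-\eta$, so $u>1$. Let $\alpha_j$ be the first parameter at which $u$ reaches the midpoint of the $k$-cell $j$. These parameters increase with $j$.

On nonzero inputs, each of our NOR gates has a nonzero value of the correct sign. Part 1 therefore follows from (\ref{eq:ladder}) and Fact \ref{fact:tent}. For part 2, suppose that $\xi(o)>0$ at some $t$. This persists for nearby $t$, and only finitely many $t$ make some $\xi(z_i)$ vanish. So some sign pattern is accepted. \qed

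\begin{corollary}\label{cor:hard}
Fix $0<a<b$. There are unit networks with at most $n$ flows and $O(n)$ links in which $E$ and $\mu$ reverse direction $2^{\Omega(n)}$ times on $[a,b]$. It is NP-hard to distinguish unit networks in which both functions are constant on $[a,b]$ from those in which neither is monotone there.
\end{corollary}
\begin{proof}
For the first claim, use the circuit that returns the last bit of $j$, with $k=\Theta(n)$. For the second, take an instance of circuit satisfiability and add two leading input bits that are required to be $01$. The first and last inputs are then rejected. If the circuit is satisfiable, $\delta$ is zero, later positive, and later zero again. Otherwise $\delta$ is identically zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:swings}}

The output must now vary by a constant factor. To match the upper bound, we may lose only a constant over the entire ladder beyond the factor four per fold. We arrange this by keeping the amplitudes $s_i$ summable, so that the prices are almost independent of $t$.

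\begin{lemma}\label{lem:swings}
Let $\alpha_*\in[a,b]$, and let $C$ be the least power of two with $C\ge3^b$. Let $k\ge2$, and let $s=C^{-\ell}\le1/k$ be smaller than a suitable constant depending on $a,b$. If $\alpha_*<1$, assume also that $s\ge1/(Ck)$. Put $\Lambda=4^k/s^2$. There is an interval $J\subseteq[a,b]$, all of whose points are within $O(s)$ of $\alpha_*$, such that:
\begin{enumerate}
\item In some unit network with $O(\Lambda^{1/\rho(\alpha_*)})$ flows and polynomially many links, one rate alternates $2^{k-2}$ times on $J$ between two values with ratio $3$.
\item If $\alpha_*\ge1$, then in some unit network with $O((\Lambda\ln\Lambda)^{1/\alpha_*})$ flows the throughput makes $2^{k-2}$ swings on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a multiple $t_0$ of $s$ with $|t_0-h(\alpha_*)|\le2s$ and $[t_0-s,t_0+s]\subseteq h([a,b])$. Let $J=h^{-1}([t_0-s/2,t_0+s/2])$ and $\eta=s/2$. Since $h'$ is bounded away from zero on $[a,b]$, the interval $J$ lies within $O(s)$ of $\alpha_*$. Also $s\ln\Lambda=O(1)$, so
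\begin{equation}\label{eq:exponent}
\Lambda^{\alpha}=\Theta(\Lambda^{\alpha_*})\quad\text{and}\quad\Lambda^{1/\alpha}=\Theta(\Lambda^{1/\alpha_*})\qquad(\alpha\in J).
\end{equation}
Put $u=(t_0-t)/s$. Whenever $\alpha\in J$ and $h(\alpha)-\eta\le t\le h(\alpha)$, we have $u\in[-1,1]$.

\medskip\noindent\textbf{The gate system.}
Let $e_0$ be the last gate of a chain for $-s$, and let $c$ be the last gate of a chain for $3/2-t_0$. Add the gate $\xi(z_0)=3/2-\xi(c)-t=su$. Attach a ladder with $s_0=s$ as follows.
\begin{itemize}
\item \emph{Case 1: $\alpha_*\ge1$.} Use $k$ folding stages of gain $1$, followed by $\log_2(1/(2s))$ copying stages of gain $2$. Then $s_L=1/2$.
\item \emph{Case 2: $\alpha_*<1$.} Use $k$ folding stages of gain $1/4$, followed by $\log_2(1/s)$ copying stages of gain $1/2$. Then $s_L=1/\Lambda$.
\end{itemize}
In both cases $s_i\le1/2$ and $\sum_is_i=O(1)$. The last gate $o$ has the value
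\begin{equation}\label{eq:output}
X_o=-2\xi(e_L)-\xi(z_L)=s_L\,(2-T^k(u))\in[s_L,3s_L].
\end{equation}
All other gates have values in $[1/2,3/2]$.

\medskip\noindent\textbf{Sizes.}
Let $\beta=\min J$ in Case 1 and $\beta=1$ in Case 2. We give every variable $v\ne p,o$ an integer \emph{size} $N_v$ and the \emph{nominal weight} $N_v^\beta$. The nominal weight of $p$ is $2N_q^\beta$. That of $o$ is an integer $M$, where $M=1$ for part 1 and $M=\Theta(\ln\Lambda)$ will be chosen for part 2.

Let $\varphi_i=2$ for a folding stage and $\varphi_i=1$ for a copying stage. Let $\lambda_i=e^{2bs_i}$, so that $|\xi|\le s_i$ implies $\lambda_i^{-1}\le(1+\xi)^{-\alpha}\le\lambda_i$. The gates $z_i,e_i$ get a common size $N_i$, and their mirrors get a common size $N_i'$. Working backwards, take the least integers with
\begin{equation}\label{eq:sizes}
N_L^\beta\ge P_L:=2^{b+1}Ms_L^{-\max J},\qquad
(N_i')^\beta\ge\varphi_i\theta_i\lambda_i\lambda_{i+1}N_{i+1}^\beta,\qquad
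N_i^\beta\ge\varphi_i\lambda_i^2(N_i')^\beta.
\end{equation}
All chain gates except $e_0$ get size $\lceil3^{b/\beta}\rceil N_0$. Finally, $N_q$ is the least integer with $N_q\ge N_0$ and $\eta a2^{-b}N_q^\beta\ge2^bN_0^\beta$.

\medskip\noindent\textbf{Prices and loads.}
We check the hypotheses of Lemma \ref{lem:greedy} for $\alpha\in J$, first with the nominal weights.
\begin{itemize}
\item The gates $z_L,e_L$ have load at most $2Ms_L^{-\max J}$ and price at least $2^{-b}N_L^\beta$.
\item A mirror in stage $i$ feeds one gate, with coefficient at most $\varphi_i\theta_i$. Its load is at most $\varphi_i\theta_i\lambda_{i+1}N_{i+1}^\beta\le(N_i')^\beta/\lambda_i$, which is at most its price.
\item For $i<L$, each of $z_i,e_i$ feeds its mirror, and in a folding stage it also feeds $z_{i+1}$. Each of these $\varphi_i$ gates contributes at most $\lambda_i(N_i')^\beta$. The load is thus at most $N_i^\beta/\lambda_i$, which is at most the price.
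\item A chain gate other than $c,e_0$ feeds one gate of no larger size, with coefficient $1/C\le3^{-b}$. The gate $c$ feeds $z_0$ with coefficient $1$ and has at least $3^b$ times its weight. Both satisfy (D1), because the values of these gates differ by factors of at most $3$.
\item The variable $p$ feeds only $z_0$. Its load is at most $2^bN_0^\beta$, which gives (D2).
\end{itemize}

Now set $(r_o,g_o)=(QM,1)$ and $(r_p,g_p)=(2r_q,g_q)$. For the other variables, set $(r_v,g_v)=(Q,N_v)$ in Case 1 and $(r_v,g_v)=(QN_v,1)$ in Case 2.

In Case 2, the true weights $r_vg_v^\alpha$ are $Q$ times the nominal ones. In Case 1, they are $Qg_v^{\alpha-\beta}$ times the nominal ones. Here $\alpha\ge\beta$, and $g_u\ge g_v$ whenever $u$ feeds $v$, because $\varphi_i\theta_i=2$. So (D1) and (D2) hold for the true weights in both cases.

Apply Lemma \ref{lem:greedy} and then Lemma \ref{lem:unit}, designating $p$ for the source constraint, $z_L$ for the constraint of $o$, and the owner for every other constraint.

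\medskip\noindent\textbf{Number of alternations.}
At the left end of $J$ we have $t\ge t_0$, so $u\le0$. At the right end we have $t\le t_0-s/2$, so $u\ge1/2$. By continuity, $u$ visits the points $j2^{1-k}$, for $j=0,\dots,2^{k-2}$, in increasing order. These are consecutive endpoints of $k$-cells. By (\ref{eq:output}) and Fact \ref{fact:tent}, $X_o$ alternates between $s_L$ and $3s_L$ at these points.

\medskip\noindent\textbf{Number of flows.}
Let $P_i=P_L\prod_{j=i}^{L-1}\varphi_j^2\theta_j$. The lower bounds on $(N_i')^\beta$ and $N_i^\beta$ in (\ref{eq:sizes}) are at least $P_i/2$. Rounding up therefore multiplies the corresponding size by at most $1+(P_i/2)^{-1/\beta}$. Since $\prod_i\lambda_i=O(1)$,
\begin{equation}\label{eq:count}
N_i'\le N_i=O(P_i^{1/\beta})\qquad\text{provided that}\quad\sum_iP_i^{-1/\beta}=O(1).
\end{equation}
Under this proviso, $N_q=O((P_0/s)^{1/\beta})$. The two chains have total size $O(\ln(1/s)P_0^{1/\beta})$, which is also $O((P_0/s)^{1/\beta})$. So the number of flows is
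\[
O\Big((P_0/s)^{1/\beta}+\sum_iP_i^{1/\beta}+M\Big).
\]

In Case 1, $P_i\ge2P_{i+1}$ and $P_L=\Theta(M)$, so the proviso holds. Also $P_0/s=\Theta(M\Lambda)$. The number of flows is $O((M\Lambda)^{1/\beta})$, and this is $O((M\Lambda)^{1/\alpha_*})$ as in (\ref{eq:exponent}).

In Case 2, $P_L=\Theta(\Lambda^{\alpha_*})$ by (\ref{eq:exponent}). We have $P_i=sP_L$ for $i\le k$, and after that $P_i$ doubles at each stage. Since $s=\Theta(1/k)$, we get $\sum_i1/P_i=O(k^24^{-ka})=O(1)$, so the proviso holds. The number of flows is $O(P_L)=O(\Lambda^{\alpha_*})$. This proves part 1.

\medskip\noindent\textbf{Throughput.}
In Case 1 there are $O(\ln\Lambda)$ variables, padding included. Each one other than $o$ has $r_v=O(1)$ and value at most $2$. Together they contribute at most $D\ln\Lambda$ to $E$, where the constant $D$ does not depend on $M$. The contribution of $o$ alternates between $M/2$ and $3M/2$. With $M=\lceil4D\ln\Lambda\rceil$, the throughput is alternately at most $3M/4$ and at least $3M/2$. This proves part 2.
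\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:swings}]
By Lemma \ref{lem:speed}, the number of swings is at most $(\ln2)^{-1}\int_a^bV$. The parameters with $\rho(\alpha)\le(1+\rho)/2$ contribute $O(n^{(1+\rho)/4}\ln n)$ to the integral. This is $o(n^{\rho/2}/\ln n)$ because $\rho>1$. For all other parameters $|1-\alpha|=\Omega(1)$, so they contribute
\[
O\Big(\int_a^bn^{\rho(\alpha)/2}\,d\alpha\Big)=O(n^{\rho/2}/\ln n).
\]

For the lower bound, choose $\alpha_*\in\{a,b\}$ with $\rho(\alpha_*)=\rho$. Apply Lemma \ref{lem:swings} with $s$ the power of $C$ in $(1/(Ck),1/k]$, so that $\Lambda=\Theta(k^24^k)$. Take the largest $k$ for which the bound $O((k^24^k)^{1/\rho})$ on the number of flows is at most $n$. Then $k=\Theta(\ln n)$ and $2^k=\Theta(n^{\rho/2}/\ln n)$.

If $b\ge1$, part 2 of the lemma with $\alpha_*=b$ uses $O((k^34^k)^{1/b})$ flows. In the same way it gives $\Omega(n^{b/2}/\ln^{3/2}n)$ swings of the throughput.
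\end{proof}

\begin{corollary}\label{cor:weights}
Fix $0<a<b$ with $b\ge1$. There are packing problems with at most $n$ variables, $O(n)$ constraints with bounded integer data, and fixed weights of ratio $2^{O(n)}$, in which one rate makes $2^{\Omega(n)}$ swings on $[a,b]$.
\end{corollary}
\begin{proof}
Use the gate system of Case 1 with $\alpha_*=b$, $s=\Theta(1/k)$ and $M=1$, and do not convert it into a unit network. Keep the nominal weights, defined with $\beta=1$. The checks of (D1), (D2) and (\ref{eq:count}) for nominal weights are unchanged. There are $O(k)$ variables and constraints, the weights are positive integers of size $O(k^24^k)$, and $X_o$ makes $2^{k-2}$ swings.
\end{proof}

\subsection{Proof of Theorem \ref{thm:window}}

If $|\alpha-1|\le\min\{1/2,1/\ln n\}$, then $\rho(\alpha)\le1+2/\ln n$ and $V(\alpha)=O(\sqrt n\ln n)$. Part 1 follows from Lemma \ref{lem:speed} once $c$ is small enough.

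For part 2, apply Lemma \ref{lem:swings} with $\alpha_*=1$ and $k=2$. Take $[a,b]=[1,2]$ or $[1/2,1]$, according to the required sign. The network has $O(s^{-2})$ flows, so we may take $s=\Theta(n^{-1/2})$. Some rate then takes two values with ratio $3$ at parameters within $O(n^{-1/2})$ of $1$. At least one of them differs from the value at $\alpha=1$ by a factor of $\sqrt3$ or more. \qed

\section{Conclusion}\label{sec:concl}

On any fixed interval of $\alpha$, the worst-case number of swings of a rate in a unit network is $\Theta(n^{\rho/2}/\ln n)$. Smaller changes can be exponentially numerous and can encode any Boolean circuit. None of this conflicts with the convergence theorems of \cite{MSZ}, which concern the objective value for a given $\alpha$. It does show that reusing a solution across an inverse poly-logarithmic window of $\alpha$ cannot preserve individual rates.

Three gaps remain. Our bounds for the throughput differ by a factor $\sqrt{\ln n}$ when $ab\ge1$, and we have not determined its exponent when $ab<1$. The window around $\alpha=1$ is known only up to a factor $\ln n$. Finally, we have proved no upper bound on the number of reversals of arbitrarily small size.

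\end{document}
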